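# Instance-Optimal Selection of Learning Experts

Claude

*Autonomous unpublished manuscript*

***Abstract*—A learning expert is a contextual bandit algorithm whose policy changes while it is trained. Allesiardo and Féraud model this training by an adversary with a known budget $B$, and find the best of $M$ experts in $O(M^2\Delta^{-2}(\log\frac{M}{\delta\Delta}+B))$ steps, where $\Delta$ is the smallest gap and $\delta$ the error probability. We reduce this bound to $O(\rho\log\frac{M}{\delta\Delta}+B/\Delta)$. Here $\rho$ is the cost of the best sampling design for a player who knows the gaps and the law of the advice. With $K$ actions, it is at most $4\min(K,M)/\Delta^2$. Our algorithm knows neither the gaps nor that law, and the contexts, rewards and policies may all adapt to the past. We prove a lower bound that matches up to a constant factor, instance by instance, when $\delta\le\Delta/M$ and a non-degeneracy condition holds. When $B$ is unknown, the algorithm settles on the best expert within the same number of steps.**

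## I. INTRODUCTION

In a *contextual bandit*, a player sees a context, plays one of $K$ actions and learns the reward of that action alone. Algorithms for this game are hard to tune before deployment, so it is natural to train $M$ of them side by side and keep the best. Allesiardo and Féraud [1] call them *learning experts*. They model the training by an adversary that may lower the mean reward of each expert by a total amount $B$. Their main result (Theorem 4 of [1]) is that a variant of SUCCESSIVE ELIMINATION [2], given $B$, finds the best expert with probability $1-\delta$ in

$$O\left(\frac{M^2}{\Delta^2}\left(\log\frac{M}{\delta\Delta}+B\right)\right)\tag{1}$$

steps. They leave the lower bound for this model open.

Two lines of work bear on (1). The first handles non-stationary arms. Randomized elimination works when average gaps stay positive [3]. Zierahn et al. [4] obtain bounds as $\delta\to0$ when all means shift together. Regret under a corruption budget is studied in [5], [6]. Zhong, Cheung and Tan [7] study identification under corruption with a fixed horizon, and their halving algorithm needs a horizon of order $(B/\Delta)\log M$ on top of its statistical cost.

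The second line shares observations between policies. EXP4.P [8] has regret $O(\sqrt{KT\log(M/\delta)})$ for arbitrary advice, which corresponds to the worst-case rate $K\Delta^{-2}\log(M/\delta)$. Closest to us, Li et al. [9], building on [10], introduce the instance complexity $\rho$. They prove a lower bound of order $\rho\log(1/\delta)$ and, up to an iterated logarithm, an upper bound of order $\rho\log(M/\delta)\log(1/\Delta)$. They also show that algorithms with minimax regret cannot attain this complexity in general.

Neither line settles the selection of learning experts. In the first, an observation informs on one expert only. In the second, the bound in terms of $\rho$ requires fixed policies, i.i.d. data and an offline sample of contexts from which to compute a design. A learning expert can invalidate that design at the next step.

**Our contribution:** We show that the instance complexity remains attainable when the experts learn, and that learning costs an additive $B/\Delta$.

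- For known $B$, we replace (1) by $O(\rho\log\frac{M}{\delta\Delta}+B/\Delta)$, against an adaptive adversary (Theorem 1). Up to constants, the first term of (1) is divided by at least $M^2/\min(K,M)$, and the second by $M^2/\Delta$. In the setting of [9], the product of logarithms becomes a sum.
- For unknown $B$, the recommendation is correct from the same time onward (Theorem 2).
- We prove a lower bound $\Omega(\rho\log(1/\delta)+B/\Delta)$ (Theorem 3). For small $\delta$, this determines the sample complexity of the model of [1].

The algorithm borrows several ideas: importance weighting [11], the square-root design that arises from the dual problem in [9], exponential weights [12], optimism in pure exploration games [13], comparison with a median [2], and never eliminating an arm [6]. Weighted medians and multiplicative weights are also combined in [14], for hypothesis selection. The new ingredient is a reweighting rule, analyzed through a product of two potentials, that competes with the best design without estimating the gaps or the law of the advice.

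## II. THE SELECTION PROBLEM

There are $M\ge2$ experts and $K$ actions. Let $\mathcal F_t$ be the full history up to step $t$. At step $t$, a context $x_t$, a reward vector $y_t\in[0,1]^K$ and advice $\xi_{1,t},\dots,\xi_{M,t}$ are generated, where each $\xi_{m,t}$ is a distribution over actions. Their joint law may depend arbitrarily on $\mathcal F_{t-1}$. The player sees the context and the advice, draws an action $k_t$ with fresh randomness, and observes $y_t(k_t)$. The mean reward of expert $m$ is

$$\mu_m(t)=\mathbb E[\langle\xi_{m,t},y_t\rangle\mid\mathcal F_{t-1}].$$

Fix a best expert $*$ and gaps $\Delta_m\in(0,1]$ for $m\ne *$, all unknown to the player. Put $\Delta_*=0$ and $\Delta=\min_{m\neq*}\Delta_m$. Logarithms are natural and $\delta\in(0,1/2]$.

**Definition 1:** The *shortfall* at step $t$ is

$$b_t=\max_m\{\Delta_m-\mu_*(t)+\mu_m(t)\}\ge0.$$

The environment *has budget $B$* if $\sum_tb_t\le B$ almost surely.

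In [1], each expert has a ceiling $\mu_m\ge\mu_m(t)$ with $\sum_t(\mu_m-\mu_m(t))\le B$. Taking $\Delta_m=\mu_*-\mu_m$ gives $b_t\le\mu_*-\mu_*(t)$. Definition 1 is therefore weaker, and uses the budget of the best expert only.

We call the problem *plain* if $K=M$ and expert $m$ always advises action $m$. This is the case where only the selected expert's reward is seen, as in Theorem 4 of [1].

For a distribution $q$ over actions, write $\|z\|_q^2=\sum_kz(k)^2/q(k)$, with $0/0=0$.

**Definition 2:** The *design complexity* at step $t$ is

$$\rho_t=\inf_q\max_{m\ne*}\frac{\mathbb E[\|\xi_{m,t}-\xi_{*,t}\|_q^2\mid\mathcal F_{t-1}]}{\Delta_m^2},$$

where $q$ ranges over maps from the current context and advice to distributions over actions. A pair $(n,\rho)$ is *admissible* if $\rho\ge1/\Delta$ and, almost surely, $\sum_{t=n+1}^T\rho_t\le\rho T$ for all $T>n$.

For fixed deterministic policies, i.i.d. data and the true gaps, $\rho_t$ is a constant $\rho_0$, the complexity of [9]. In that case $\rho_0\ge4/\Delta$, because the runner-up differs from $*$ with probability at least $\Delta$, and the squared norm is then at least $4$. The integer $n$ lets the analysis ignore an initial period.

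Let $H$ be the sum of $\Delta_m^{-2}$ over the $\min(K,M-1)$ experts $m\ne*$ with the smallest gaps. Thus $H\le\min(K,M)/\Delta^2$.

**Lemma 1:** We have $\rho_t\le4\alpha_tH$, where $\alpha_t$ is the probability, given $\mathcal F_{t-1}$, that the experts do not all give the same advice. In particular, $(0,4H)$ is always admissible.

All proofs are in the appendix.

## III. SELECTION OF LEARNING EXPERTS AS A REWEIGHTING PROBLEM

### *Sampling Where the Experts Disagree*

Time is cut into blocks of $N$ steps. During a block, the player holds a fixed distribution $p$ over experts. At step $t$ it computes

$$z_{m,t}=\xi_{m,t}-\sum_jp_j\xi_{j,t},\qquad d_t(k)=\Big(\sum_mp_mz_{m,t}(k)^2\Big)^{1/2},$$

and draws $k_t$ from

$$q_t(k)=\frac{d_t(k)}{2\|d_t\|_1}+\frac1{4M}\sum_m\xi_{m,t}(k)+\frac1{4K}.\tag{2}$$

If $d_t=0$, the first term is replaced by $1/(2K)$. As in [1], all experts can be trained on the unbiased reward $y_t(k_t)/q_t(k_t)$, which here is at most $4K$.

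Put $v_{m,t}=\|z_{m,t}\|_{q_t}^2$ and, summing over the block,

$$\hat A_m=\sum_t\frac{z_{m,t}(k_t)y_t(k_t)}{q_t(k_t)},\qquad V_m=\sum_tv_{m,t},\qquad A_m=\sum_t\Big(\mu_m(t)-\sum_jp_j\mu_j(t)\Big).$$

The player observes $\hat A_m$ and $V_m$, and $\hat A_m$ estimates $A_m$.

**Lemma 2:** At every step, $v_{m,t}\le8M$ and

$$\sum_mp_m\mathbb E[v_{m,t}\mid\mathcal F_{t-1}]\le2\rho_t\sum_mp_m\Delta_m^2.$$

### *Median Reweighting*

Consider the tilted weights proportional to $p_m\Delta_m^2$. By Lemma 2, a block of $O(\rho)$ steps separates most of the tilted weight from the best expert. The player cannot compute these weights, but comparing each expert with the median under $p$ is enough. If the best expert is well above the median, it gains on half of the weight $p$. Otherwise, most of the tilted weight lies well below the median and is penalized.

The variances may be chosen adaptively, so each expert receives a variance cap $C_m$ before the block starts.

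> **Algorithm 1** MEDIAN REWEIGHTING (one pass)
>
> **input:** integers $N,L\ge1$ and a number $\hat B\ge0$
>
> Set $\eta=10^{-3}$, $R=20000L$ and $f=1+Ne^{-L}+(\hat B/L)^2$. Set $w_m=1$ and $c_m=0$ for all $m$.
>
> **For** each of $R$ blocks:
> 1. Set $p_m=w_m/\sum_jw_j$, $\;C_m=f+c_m$ and $h=1000\,(\sum_mp_mC_m)^{1/2}$.
> 2. Play $N$ steps according to (2).
> 3. If $V_m\le C_m$, set $U_m=\hat A_m+20\sqrt{C_m}$. Otherwise $m$ *overflows*, and $U_m=-N$.
> 4. Choose $\theta$ such that $\{m:U_m\ge\theta\}$ and $\{m:U_m\le\theta\}$ both have weight at least $1/2$ under $p$.
> 5. Let $s_m$ be $(U_m-\theta)/h$ clipped to $[-1,1]$.
> 6. Update $w_m\leftarrow w_me^{\eta s_m}$ and $c_m\leftarrow e^{-2\eta}c_m+2V_m$.
>
> **End for**
>
> If some $w_m\ge(1-e^{-3L})\sum_jw_j$, **announce** $m$.

**Lemma 3:** Given the history before a block, there are random variables $Z_m$ with $\mathbb EZ_m^2\le3C_m$ such that $\hat A_m-A_m=Z_m$ whenever $m$ does not overflow. If $L\ge\log M$, each expert overflows in at most $52L$ blocks of a pass.

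Write $\kappa=\sum_m\Delta_m^2/\Delta^2$ and $\Gamma=10^{-10}N^2$.

**Proposition 1:** Condition on the history before a pass with $L\ge\log M$. Fix $\beta\ge0$, and let sums run over the steps of the pass.

(i) If $\beta\le L(\sqrt f+N\Delta)$, then

$$P\Big(\sum_tb_t\le\beta\text{ and an expert other than }*\text{ is announced}\Big)\le e^{-L}.$$

(ii) If $\beta\le NL\Delta/2$, $\;f\le\Gamma\Delta^2$ and $e^L\ge M\kappa$, then

$$P\Big(\sum_tb_t\le\beta,\ \sum_t\rho_t\le\frac{\Gamma L}{10}\text{ and }*\text{ is not announced}\Big)\le e^{-L}.$$

### *Known Budget*

The full algorithm runs passes whose lengths roughly double from one stage to the next.

> **Algorithm 2** LEARN, REWEIGHT AND ANNOUNCE (LRA)
>
> **input:** $\delta$ and $\hat B\ge0$
>
> Set $j_0=\lceil\log_2\log(M^3/\delta)\rceil$.
>
> **For** stage $j=j_0,j_0+1,\dots$
> 1. Run a pass with $L=\lceil\log(4^jM^3/\delta)\rceil$ and $N=\lceil2^j/L\rceil$.
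> 2. Run a pass with $L=\lceil\log(j^2M^3/\delta)\rceil$ and $N=\lceil2^j/L\rceil$.
>
> **End for**

For any admissible pair $(n,\rho)$, which the algorithm does not know, define

$$T^\star=n+\min\left\{\rho\log\frac M{\delta\Delta},\ H\log\frac{M\log(e/\Delta)}\delta\right\}+\frac B\Delta.$$

**Theorem 1:** Suppose the environment has budget $B$. Run LRA with $\hat B=B$ and stop at the first announcement. With probability at least $1-\delta$, it returns $*$ within $O(T^\star)$ steps. Its expected stopping time is also $O(T^\star)$. The implied constants are absolute.

By Lemma 1, the bound never exceeds

$$O\left(\frac{\min(K,M)}{\Delta^2}\log\frac{M\log(e/\Delta)}\delta+\frac B\Delta\right).$$

This does not contradict the $M^2$ lower bound in Theorem 5 of [1]. That bound concerns arbitrary rewards in $[0,M]$, whose variance can be of order $M^2$, whereas our estimates have second moment at most $8M$.

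### *Unknown Budget*

Without a bound on $B$, no algorithm can stop safely (see Theorem 3). It can still recommend the right expert equally early, even if the total shortfall keeps growing.

**Theorem 2:** Let $(n,\rho)$ be admissible, and suppose that almost surely

$$\sum_{t=n+1}^Tb_t\le B+10^{-6}\Delta T\qquad\text{for all }T>n.\tag{3}$$

Run LRA with $\hat B=0$ without stopping. With probability at least $1-\delta$, from some step $O(T^\star)$ onward, the latest announcement exists and is $*$.

If the assumptions on $b_t$ and $\rho_t$ hold only with probability $1-\delta'$, the same proofs give the high-probability claims of both theorems with probability $1-\delta-\delta'$.

## IV. SELECTION OF LEARNING EXPERTS AS A TESTING PROBLEM

Call an algorithm *$(\delta,B)$-correct* if, in every environment with budget $B$, it stops almost surely and returns the best expert with probability at least $1-\delta$.

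A *stationary instance* has i.i.d. contexts from a finite set and independent Bernoulli rewards with means $r(x,k)\in[1/4,3/4]$. Its experts are distinct fixed deterministic policies, one of which is strictly best. Its gaps are the true gaps.

**Theorem 3:** Let $\delta\le1/4$. On every stationary instance, the stopping time $\tau$ of a $(\delta,B)$-correct algorithm satisfies:

(a) $\mathbb E\tau\ge B/(4\Delta)$;

(b) $\mathbb E\tau\ge\frac H{16}\log\frac1{2.4\delta}$ if the instance is plain;

(c) $\mathbb E\tau\ge\frac{\rho_0}{80}\log\frac1{2.4\delta}$ if $\rho_0\ge32K/\Delta$.

Part (a) hides a better expert for as long as the budget allows, as in [5], [7]. Part (b) is classical [15], and (c) adapts the argument of [9] to bounded rewards. The proof uses only oblivious environments that satisfy the constraints of [1], and these are plain when the instance is.

**Corollary 1:** Consider a stationary instance that is plain or has $\rho_0\ge32K/\Delta$. For every $B\ge0$ and $\delta\le\Delta/M$, the smallest expected stopping time of a $(\delta,B)$-correct algorithm is

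$$\Theta\left(\rho_0\log\frac1\delta+\frac B\Delta\right),$$

and LRA attains it. For plain instances, $\delta\le\min\{1/4,\,1/(M\log(e/\Delta))\}$ suffices.

## V. APPLICATION TO THREE KINDS OF LEARNING EXPERTS

*Experts that finish learning.* Suppose the data are i.i.d. and every expert holds its final deterministic policy after $n$ steps. Then (3) holds with $B=0$, and Theorem 2 gives $O(n+\rho_0\log\frac M{\delta\Delta})$ without knowledge of $n$. If $n$ is known, starting LRA after step $n$ also gives a stopping rule. Theorem 1 of [1] requires $n$ and has $M/\Delta^2$ in place of $\rho_0$.

*Experts with a regret bound.* Suppose every expert stays below its ceiling and $\sum_{t\le T}(\mu_*-\mu_*(t))\le a\sqrt T$ for all $T$. There may be no finite budget, but (3) holds with $B=10^6a^2/(4\Delta)$. Learning then adds $O(a^2/\Delta^2)$ steps, even if the other experts never converge.

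*Experts that mostly agree.* Suppose that after $n$ steps the experts disagree on at most a fraction $O(\Delta)$ of the contexts. This set of contexts may move at every step. Lemma 1 and Theorem 1 give $O(n+\frac K\Delta\log\frac M{\delta\Delta}+\frac B\Delta)$, which has no $\Delta^{-2}$ term.

## VI. CONCLUSION

For small $\delta$, selecting among learning experts costs the design complexity of their advice plus $B/\Delta$, and neither term can be improved in general. Some questions remain. For moderate $\delta$ the logarithms in the two bounds differ, and for plain stationary arms the factor $\log M$ can be avoided [16]. Our constants were chosen for ease of checking and are far too large for practice. Unlike [9], we enumerate the experts, at a cost of $O(MK)$ per step plus one weighted median per block, and we require a unique best expert. We do not bound the regret incurred during selection.

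## APPENDIX

We use Hoeffding's lemma: if $X$ lies in an interval of length $l$, then $\mathbb Ee^{\eta X}\le\exp(\eta\mathbb EX+\eta^2l^2/8)$.

### *Proof of Lemma 1*

If all advice agrees, every norm in Definition 2 is zero. Otherwise, put

$$u(k)=\max_{m\ne*}\frac{|\xi_{m,t}(k)-\xi_{*,t}(k)|}{\Delta_m^2},\qquad q=\frac{u}{\|u\|_1}.$$

Assign each action to an expert attaining the maximum. At most $\min(K,M-1)$ experts are used, and expert $m$ contributes at most $2/\Delta_m^2$ to $\|u\|_1$. Hence $\|u\|_1\le2H$, and

$$\|\xi_{m,t}-\xi_{*,t}\|_q^2\le\|u\|_1\,\Delta_m^2\,\|\xi_{m,t}-\xi_{*,t}\|_1\le4H\Delta_m^2.$$

Taking conditional expectations gives the claim. □

### *Proof of Lemma 2*

We have $|z_{m,t}(k)|\le\max_j\xi_{j,t}(k)\le4Mq_t(k)$. Thus $v_{m,t}\le4M\|z_{m,t}\|_1\le8M$.

A variance is at most the mean square deviation from any point, so $d_t(k)^2\le\sum_mp_m(\xi_{m,t}(k)-\xi_{*,t}(k))^2$. For any distribution $q$, equation (2) and the Cauchy–Schwarz inequality give

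$$\sum_mp_mv_{m,t}=\|d_t\|_{q_t}^2\le2\|d_t\|_1^2\le2\|d_t\|_q^2\le2\sum_mp_m\|\xi_{m,t}-\xi_{*,t}\|_q^2.$$

The vector $p$ is $\mathcal F_{t-1}$-measurable. Take conditional expectations, then the infimum over designs $q$. □

### *Proof of Lemma 3*

Drop the index $m$. Let $X_t$ and $a_t$ be the summands of $\hat A$ and $A$, and put $u_t=\langle z_t,y_t\rangle$. Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and by the context, advice and reward vector of step $t$. Then

$$\mathbb E[X_t\mid\mathcal G_t]=u_t,\qquad\mathbb E[X_t^2\mid\mathcal G_t]\le v_t,\qquad\mathbb E[u_t\mid\mathcal F_{t-1}]=a_t.$$

Also $u_t^2\le1$ and $u_t^2\le\|z_t\|_1^2\le v_t$.

Let $\chi_t$ indicate that the sum of the $v_i$ in the block, up to and including step $t$, is at most $C$. It equals $1$ before the block and is $\mathcal G_t$-measurable. Define

$$Z=\sum_t\big[\chi_{t-1}(u_t-a_t)+\chi_t(X_t-u_t)\big].$$

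Without overflow, every $\chi_t$ equals $1$ and $Z=\hat A-A$. The $2N$ terms are martingale differences for the filtration $\cdots\subset\mathcal F_{t-1}\subset\mathcal G_t\subset\mathcal F_t\subset\cdots$. Since $C\ge1$,

$$\mathbb EZ^2\le\mathbb E\sum_t\chi_{t-1}u_t^2+\mathbb E\sum_t\chi_tv_t\le(C+1)+C\le3C.$$

For the second claim, the next cap $C'$ always satisfies $C'\ge e^{-2\eta}C$. After an overflow it satisfies $C'\ge3e^{-2\eta}C$. Lemma 2 gives $c\le16MN/(1-e^{-2\eta})\le16000MN$. As $f\ge Ne^{-L}$, we always have

$$C/f\le1+16000Me^L\le e^{12L}.$$

The first cap is $f$, so there are at most $12L+2\eta R=52L$ overflows. □

### *Proof of Proposition 1*

Call a block *spoiled* if $*$ overflows or if the shortfall of the block exceeds $\beta/L$. When $\sum_tb_t\le\beta$, Lemma 3 shows that at most $53L$ blocks are spoiled.

Fix a block and condition on the history before it. Primes denote values after the update. Let $I$ indicate that the block is spoiled, and put

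$$\epsilon_m=|Z_m|+20\sqrt{C_m},\qquad F=\{|Z_*|>20\sqrt{C_*}\}.$$

By Lemma 3, $\mathbb E\epsilon_m^2\le22^2C_m$ and $P(F)\le3/400$. Call the block *good* if $I=0$ and $F$ does not occur.

Since $A_m\ge-N$, we have $U_m\le A_m+\epsilon_m$ whether or not $m$ overflows. In a good block, $U_*\ge A_*$ and $A_*-A_m\ge N\Delta_m-\beta/L$. Hence

$$U_m-U_*\le\epsilon_m+\beta/L-N\Delta_m.\tag{4}$$

Define $\zeta=(\sum_mp_m\epsilon_m+\sqrt f)/h$. By Jensen's inequality and the definition of $h$, we have $\mathbb E\zeta\le0.023$. In both parts of the proposition, $\beta/L-N\Delta\le\sqrt f$. Clipping is nondecreasing and 1-Lipschitz, so (4), applied to each $m\ne*$, gives in a good block

$$\sum_mp_m(s_m-s_*)_+\le\zeta.\tag{5}$$

Finally, let $W=1/p_*$ and $\bar s=\sum_mp_ms_m$. Hoeffding's lemma under $p$ gives

$$\frac{W'}W=\sum_mp_me^{\eta(s_m-s_*)}\le e^{\eta(\bar s-s_*)+\eta^2/2}.\tag{6}$$

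**Part (i).** Put $Q_0=\bar s-s_*-2I\in[-4,2]$. We have $Q_0\le\zeta+2\cdot\mathbf 1_F$: this follows from (5) in a good block and is immediate otherwise. Thus $\mathbb EQ_0\le0.038$. By (6) and Hoeffding's lemma,

$$\mathbb E\big[e^{-2\eta I}W'/W\big]\le e^{0.038\eta+5\eta^2}=e^{0.043\eta}.$$

Multiply over the blocks, using the tower property and $\eta R=20L$, and apply Markov's inequality. Initially $W=M\le e^L$. Outside an event of probability at most $e^{-L}$, the condition $\sum_tb_t\le\beta$ therefore implies that the final value satisfies

$$W\le\exp(L+0.86L+106\eta L+L)<e^{3L}.$$

Then $p_*>e^{-3L}$ at the end of the pass, and no other expert is announced.

**Part (ii).** *Step 1: the potential.* Put $\bar c=\sum_mp_mc_m$ and

$$g=\sum_mp_m\Delta_m^2+\frac{\bar c}\Gamma,\qquad G=Wg=\sum_m\frac{w_m}{w_*}\Big(\Delta_m^2+\frac{c_m}\Gamma\Big),\qquad\Psi=WG.$$

Initially $\Psi=M\kappa\Delta^2\le e^L\Delta^2$, and at all times $\Psi\ge g\ge(1-p_*)\Delta^2$. It is enough to show that $\Psi\le e^{-3L}\Delta^2$ at the end of the pass.

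Consider the distribution with mass $p_m\Delta_m^2/g$ at $s_m$ for each $m$, and mass $\bar c/(\Gamma g)$ at $-1$. Let $\tilde s\in[-1,1]$ be its mean. The update rule, the bound $e^{\eta s_m}e^{-2\eta}\le e^{-\eta}$ and Hoeffding's lemma give

$$\frac{G'}G\le e^{\eta(\tilde s-s_*)+\eta^2/2}+\frac{2e^{2\eta}}{\Gamma g}\sum_mp_mV_m.$$

Multiply by $W'/W$, using (6) for the first term and $W'/W\le e^{2\eta}$ for the second. With $Q=\bar s+\tilde s-2s_*-5I\in[-9,4]$, we obtain

$$e^{-5\eta I}\frac{\Psi'}\Psi\le\Xi+\sum_tY_t,\quad\text{where}\quad\Xi=e^{\eta Q+\eta^2},\quad Y_t=\frac5{2\Gamma g}\sum_mp_mv_{m,t}.\tag{7}$$

*Step 2: the drift.* Let $J=8N^{-2}\sum_{m\ne*}p_m(\epsilon_m^2+4h^2)$. We claim that

$$Q\le-\tfrac12+3\zeta+2J/g+5\cdot\mathbf 1_F.\tag{8}$$

If $I=1$ then $Q\le-1$, and on $F$ we have $Q\le4$. So assume the block is good.

Suppose $s_*=1$. At least half of the weight $p$ has $s_m\le0$, so $\bar s\le1/2$. As $\tilde s\le1$, we get $Q\le-1/2$.

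Suppose $s_*<1$, so that $U_*<\theta+h$. If $m\ne*$ has $s_m>-1$, then $U_m>\theta-h>U_*-2h$. By (4) and $\beta/L\le N\Delta_m/2$, this forces $N\Delta_m/2<\epsilon_m+2h$, and hence $\Delta_m^2\le8N^{-2}(\epsilon_m^2+4h^2)$. Therefore

$$\tilde s+1=\frac1g\sum_mp_m\Delta_m^2(s_m+1)\le\frac{2J}g.$$

By (5), $\bar s-s_*\le\zeta$. At least half of the weight has $s_m\ge0$, so (5) also gives $-s_*\le2\zeta$. Adding the three bounds yields $Q\le-1+3\zeta+2J/g$. This proves (8).

The assumption $f\le\Gamma\Delta^2$ implies $\bar c+(1-p_*)f\le\Gamma g$. Since $h^2=10^6(f+\bar c)$,

$$\mathbb EJ\le\frac{8(22^2+4\cdot10^6)}{N^2}\big(\bar c+(1-p_*)f\big)\le0.004\,g.$$

Thus $\mathbb EQ\le-0.5+0.069+0.008+0.0375<-0.38$. Hoeffding's lemma with $l=13$ gives

$$\mathbb E\,\Xi\le e^{-0.38\eta+23\eta^2}\le e^{-\eta/3}.\tag{9}$$

*Step 3: the variance term.* By Lemma 2, $\bar Y_t=\mathbb E[Y_t\mid\mathcal F_{t-1}]\le5\rho_t/\Gamma$. Let $\Lambda_t=2\sum_{i\le t}\bar Y_i$, summed within the block, and let $\Lambda$ be its final value. The process $\Lambda_t$ is predictable and nondecreasing, and $\Xi\ge1/2$. Hence

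$$\mathbb E\Big[e^{-\Lambda}\sum_tY_t\Big]\le\mathbb E\sum_te^{-\Lambda_t}\bar Y_t\le\tfrac12\mathbb E[1-e^{-\Lambda}]\le\mathbb E[\Xi(1-e^{-\Lambda})].$$

Together with (7) and (9), this gives

$$\mathbb E\big[e^{-5\eta I-\Lambda}\,\Psi'/\Psi\big]\le\mathbb E\,\Xi\le e^{-\eta/3}.$$

*Step 4: the whole pass.* Multiply over the blocks and apply Markov's inequality. When $\sum_tb_t\le\beta$ and $\sum_t\rho_t\le\Gamma L/10$, the indicators $I$ sum to at most $53L$ and the values $\Lambda$ sum to at most $L$. Outside an event of probability at most $e^{-L}$, these conditions therefore imply that the final potential satisfies

$$\Psi\le\Delta^2\exp\left(L-\tfrac{20}3L+265\eta L+L+L\right)\le e^{-3L}\Delta^2.\qquad\square$$

### *Proof of Theorem 1*

For $j\ge j_0\ge2$, both passes have $\log M\le L\le2^{j+1}$, so $2^j\le NL\le3\cdot2^j$. A pass lasts $20000NL$ steps. Stage $j$ therefore ends by step $240000\cdot2^j$, and if $j>j_0$ it starts after step $2^j$. Moreover,

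$$\sum_{\text{passes}}e^{-L}\le\frac\delta8\sum_{j\ge2}(4^{-j}+j^{-2})\le\frac\delta8.\tag{10}$$

By Lemma 1 we may assume $\rho\le4H\le4M/\Delta^2$.

*Claim.* There is an absolute constant $\lambda_0\ge7$ with the following property. If $\hat B\le B$ and $2^j\ge\lambda_0T^\star$, then one pass of stage $j$ satisfies

$$e^L\ge M\kappa,\qquad f\le\Gamma\Delta^2,\qquad\sum_t\rho_t\le\Gamma L/10,\tag{11}$$

possibly after some gaps are lowered without changing $\Delta$.

Lowering gaps does not increase any $b_t$ and does not affect the algorithm, so Proposition 1 may be applied with the lowered gaps.

To prove the claim, note that $2^{j_0}\le6T^\star$. Hence $j>j_0$, and the stage starts after step $n$. Also $\hat B/L\le N\Delta/\lambda_0$ in both passes. Below, $\lambda_1$ denotes a constant that can be made arbitrarily large by increasing $\lambda_0$.

Suppose the minimum in $T^\star$ is its first term, and consider the first pass. Write $2^j=\lambda\rho\ell$ with $\ell=\log\frac M{\delta\Delta}\ge1$ and $\lambda\ge\lambda_0$. Since $\rho\le4M/\Delta^2$, we have $L=O(\ell+\log\lambda)$. Thus $N\ge\lambda_1\rho\ge\lambda_1/\Delta$. Next, $e^L\ge4^jM^3\ge M^3/\Delta^2\ge M\kappa$. It follows that

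$$f\le N^2\Delta^2\big(\lambda_1^{-2}+\lambda_1^{-1}+\lambda_0^{-2}\big),\qquad\sum_t\rho_t\le240000\cdot2^j\rho\le\frac{240000N^2L}{\lambda_1}.$$

This gives (11) when $\lambda_0$ is large enough.

Suppose the minimum is the second term, and consider the second pass. Replace each gap by $\min(\Delta_m,\sqrt M\Delta)$. Then $\kappa\le M^2$, so $e^L\ge M\kappa$. The replacement increases $H$ by at most $1/\Delta^2\le H$. With $H$ still denoting the original value, Lemma 1 gives $\rho_t\le8H$ for the new gaps.

Write $2^j=\lambda H\ell$ with $\ell=\log\frac{M\log(e/\Delta)}\delta\ge1$ and $\lambda\ge\lambda_0$. Since $H\le M/\Delta^2$, we again have $L=O(\ell+\log\lambda)$. Thus $N\ge\lambda_1H\ge\lambda_1/\Delta^2$, and

$$f\le2N+(\hat B/L)^2\le N^2\Delta^2\big(2\lambda_1^{-1}+\lambda_0^{-2}\big),\qquad\sum_t\rho_t\le\frac{160000N^2L}{\lambda_1}.$$

This gives (11) and proves the claim.

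Now take $\hat B=\beta=B$. Since $L\sqrt f\ge B$, Proposition 1(i) applies to every pass. By (10), the probability that a wrong expert is ever announced is at most $\delta/8$.

Let $j^\star$ be the least $j$ with $2^j\ge\lambda_0T^\star$. For $j\ge j^\star$ we have $B\le NL\Delta/2$. By the claim and Proposition 1(ii), each such stage makes an announcement with conditional probability at least $1-\delta/8$. Stage $j^\star$ ends within $O(T^\star)$ steps, which proves the first assertion. Stage $j^\star+i$ is reached with probability at most $8^{-i}$ and ends within $O(2^iT^\star)$ steps. Summing over $i$ bounds the expected stopping time. □

### *Proof of Theorem 2*

Keep the same $j^\star$. Every stage $j\ge j^\star$ starts after step $n$. By (3), the shortfall of each of its passes is at most

$$\beta=B+0.24\cdot2^j\Delta\le2^j\Delta/2\le NL\Delta/2.$$

By Proposition 1(i) and (10), with probability at least $1-\delta/8$ no such pass announces a wrong expert. By the claim with $\hat B=0$ and Proposition 1(ii), stage $j^\star$ announces $*$ with probability at least $1-\delta/8$. When both events hold, the latest announcement is $*$ from the end of stage $j^\star$ onward. □

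### *Proof of Theorem 3*

**Part (a).** Let $m$ have gap $\Delta$, and put $n_0=\lfloor B/(2\Delta)\rfloor$. Consider a second environment that coincides with the instance for $n_0$ steps. Afterwards, expert $m$ has mean $\mu_*+\Delta/2\le1$, and the other means are unchanged.

In the plain case, this is obtained by raising the mean of action $m$. In general, let action 1 pay $1$ and all others pay $0$ after step $n_0$, and let each expert advise action 1 with probability equal to its intended mean.

In the second environment $m$ is best, and the total shortfall is $3n_0\Delta/2\le B$. The probability of returning $*$ by step $n_0$ is the same in both environments, so it is at most $\delta$. On the original instance, any other answer has probability at most $\delta$. Hence $P(\tau\le n_0)\le2\delta\le1/2$, and $\mathbb E\tau\ge(n_0+1)/2\ge B/(4\Delta)$.

For (b) and (c), assume $\mathbb E\tau<\infty$. Let $\omega(x,k)$ be the expected number of plays of action $k$ in context $x$. We use the change-of-measure inequality of [15, Lemma 1], treating the pairs $(x,k)$ as arms and the contexts as internal randomness of the algorithm. If the Bernoulli means $r'$ make some expert other than $*$ strictly best, then

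$$\sum_{x,k}\omega(x,k)\,\mathrm{kl}\big(r(x,k),r'(x,k)\big)\ge\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\delta},\tag{12}$$

where $\mathrm{kl}$ is the Bernoulli relative entropy. For $b\in[1/8,7/8]$ we have $\mathrm{kl}(a,b)\le\frac{(a-b)^2}{b(1-b)}\le10(a-b)^2$.

**Part (b).** Raise the mean of action $m$ to $\mu_*+\Delta_m/4\le7/8$. By (12), its expected number of plays is at least $(16\Delta_m^2)^{-1}\log\frac1{2.4\delta}$. Sum over $m\ne*$.

**Part (c).** Let $\nu$ be the context law, and discard contexts of probability zero. Wald's identity gives $\sum_k\omega(x,k)=\nu(x)\mathbb E\tau$, so

$$q(k\mid x)=\frac{\omega(x,k)}{2\nu(x)\mathbb E\tau}+\frac1{2K}$$

is a design. By the definition of $\rho_0$, some $m\ne*$ has $V:=\mathbb E_x\|\xi_m-\xi_*\|_q^2\ge\rho_0\Delta_m^2$. Set

$$r'(x,k)=r(x,k)+\frac{2\Delta_m}V\cdot\frac{\xi_m(k\mid x)-\xi_*(k\mid x)}{q(k\mid x)}.$$

Each mean moves by at most $4K/(\rho_0\Delta)\le1/8$. Under $r'$, expert $m$ exceeds $*$ by $\Delta_m$. The policies are distinct, so an arbitrarily small perturbation of $r'$ makes the best expert unique. By continuity, (12) holds for $r'$ itself. Using $\omega(x,k)\le2\nu(x)q(k\mid x)\mathbb E\tau$, we get

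$$\log\frac1{2.4\delta}\le20\,\mathbb E\tau\cdot\frac{4\Delta_m^2}{V^2}\cdot V\le\frac{80\,\mathbb E\tau}{\rho_0}.\qquad\square$$

### *Proof of Corollary 1*

The lower bound follows from Theorem 3, using $\rho_0\le4H$ in the plain case. By Theorem 1, LRA is $(\delta,B)$-correct. The pair $(0,\rho_0)$ is admissible, and $\delta\le\Delta/M$ implies $\log\frac M{\delta\Delta}\le2\log\frac1\delta$. This gives the upper bound.

In the plain case, every design satisfies $\max_{m\ne*}1/(q(m)\Delta_m^2)\ge H$, because $\sum_mq(m)=1$. Hence $H\le\rho_0$. Under the weaker condition on $\delta$, the second term of the minimum in $T^\star$ is at most $2\rho_0\log\frac1\delta$. □
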